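\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\grad}{grad}

\title{A Sharp Total Curvature Threshold for the Continuous Generalized Vector Equilibrium Problem on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The existence theorem of Batista, Bento and Ferreira for the generalized vector equilibrium problem assumes quasiconvexity along geodesics. We assume it only along some curve of total curvature at most $\theta$ between each two points, and determine how large $\theta$ can be. Consider continuous compact-valued bifunctions, and cones whose interiors have open graph, on a Hadamard manifold of dimension $n\ge2$. Then the theorem holds if and only if $\theta<\arccos(-1/n)$, or $\theta=\arccos(-1/n)$ and no nonempty open subset of the manifold is flat. For $C^1$ bifunctions with values in $\R^m$ it holds for $\theta<\pi$ and fails for $\theta>\pi$. For bifunctions that are only upper semicontinuous it fails for every $\theta>0$.
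\end{abstract}

\section{Introduction}

Existence results for the generalized vector equilibrium problem (GVEP) rest on a convexity assumption. Batista, Bento and Ferreira \cite{BBF} proved such a result on Hadamard manifolds, following Ansari and Yao \cite{AY} and using the KKM lemma of Colao et al.\ \cite{CLMM}. They assume that the bifunction is quasiconvex-like along geodesics. Later work on equilibrium problems changes the space or the tools: see Li et al.\ \cite{LWLY} for general Riemannian manifolds, Kumam and Chaipunya \cite{KC} and Despr\'es and Pischke \cite{DP} for Hadamard spaces, and Bento et al.\ \cite{BCM} for an approach through Helly's theorem. All of these define convexity by geodesics. The topological results of McClendon \cite{Mc} and Horvath \cite{H} need no geodesics, but they assume that the relevant sets are contractible, which is no longer a condition on pairs of points.

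We ask how far the geodesics in \cite{BBF} may be bent. For each pair of points we require the quasiconvexity condition along just one curve, of total curvature at most $\theta$. The curve need not depend continuously on anything. The assumption of \cite{BBF} is the case $\theta=0$. Put
\[
\theta_n:=\arccos(-1/n).
\]
For compact-valued bifunctions and cones whose interiors have open graph, we obtain the following on \emph{every} Hadamard manifold $M$ of dimension $n\ge2$.
\begin{center}
\begin{tabular}{lll}
bifunction & a solution exists & there is a counterexample\\ \hline
upper semicontinuous & $\theta=0$ (see \cite{BBF}) & $\theta>0$\\
continuous & $\theta<\theta_n$ & $\theta>\theta_n$\\
$C^1$, with values in $\R^m$ & $\theta<\pi$ & $\theta>\pi$
\end{tabular}
\end{center}
At $\theta=\theta_n$, a continuous counterexample exists exactly when $M$ has a nonempty flat open subset. Since $\theta_n>\pi/2$, continuous problems tolerate a right angle in every dimension.

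The closest geometric results concern length instead of total curvature. Gromov and Pansu \cite[Section 1.14 and Appendix A]{G} showed that compact subsets of $\R^n$ of small distortion are contractible. We borrow their idea of comparing two nearest points seen at an obtuse angle. Baader, Studer and Z\"ust \cite{BSZ} computed the distortion of the boundary of a regular simplex by means of two-segment paths, and our Lipschitz counterexample uses paths of this kind. They asked for the least distortion of an embedded sphere, and whether it depends on the codimension. Corollary~\ref{cor} answers the analogues of both questions for total curvature. To our knowledge, the thresholds $\theta_n$ and $\pi$ and the flatness criterion are new.

Section~\ref{sec2} fixes the notation and proves the angle estimates. Section~\ref{sec3} contains the existence theorem and the counterexamples. Section~\ref{sec4} lists the cases left open.

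\section{Notation and basic results}\label{sec2}

\subsection{Riemannian geometry}

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, with distance $d$. We use the following standard facts; see \cite{S,B}. The map $\exp_x^{-1}:M\to T_xM$ is a $1$-Lipschitz diffeomorphism. Away from $x$, the function $\rho=d(x,\cdot)$ satisfies
\begin{equation}\label{hess}
\operatorname{Hess}\rho(v,v)\ge\bigl(\|v\|^2-\langle v,\grad\rho\rangle^2\bigr)/\rho .
\end{equation}
The distance to a closed convex set is a convex function. A sum $\sum_i a_i\,d(\cdot,y_i)^2$, with $a_i\ge0$ not all zero, has a unique minimizer, which depends continuously on the $a_i$ and $y_i$.

We write $\angle_x(y,z)$ for the angle between $\exp_x^{-1}y$ and $\exp_x^{-1}z$. A \emph{curve} is a piecewise $C^2$ map $\gamma:[0,\ell]\to M$ of unit speed. Its \emph{total curvature} is
\[
\tau(\gamma):=\int_0^\ell\|\nabla_{\gamma'}\gamma'\|\,ds+\sum_{0<s<\ell}\angle\bigl(\gamma'(s-),\gamma'(s+)\bigr).
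\]
It does not change when the metric is multiplied by a constant. Item ii of the next lemma is a form of Fenchel's inequality on Hadamard manifolds \cite{BH}. We include a proof.

\begin{lemma}\label{l:turn}
Let $\gamma:[0,\ell]\to M$ be a curve from $y$ to $z$.
\begin{itemize}
\item[i)] Suppose that $\gamma$ avoids $x$. Put $\rho=d(x,\cdot)$ and $\alpha(s)=\angle(\gamma'(s),\grad\rho)$. Then
\[
\angle_x(y,z)\le\int_0^\ell\frac{\sin\alpha}{\rho}\,ds\le\tau(\gamma)+\alpha(0)-\alpha(\ell).
\]
\item[ii)] If $y\ne z$ and $\tau(\gamma)<\pi$, then
$\angle(\gamma'(0),\exp_y^{-1}z)+\angle(-\gamma'(\ell),\exp_z^{-1}y)\le\tau(\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Gauss lemma and the Lipschitz property of $\exp_x^{-1}$, the unit vector $(\exp_x^{-1}\gamma)/\rho$ moves with speed at most $(\sin\alpha)/\rho$. This gives the first inequality in item i.

On each $C^2$ piece, $\alpha$ is Lipschitz. Differentiating $\cos\alpha=\langle\gamma',\grad\rho\rangle$ and using \eqref{hess}, we get
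\[
\alpha'\le\|\nabla_{\gamma'}\gamma'\|-(\sin\alpha)/\rho
\]
wherever $0<\alpha<\pi$. Where $\alpha\in\{0,\pi\}$, the derivative $\alpha'$ vanishes if it exists, so the inequality holds almost everywhere. At a corner, $\alpha$ jumps by at most the turning angle. Integration proves item i.

For item ii take $x=y$. As $s\downarrow0$, we have $\alpha(s)\to0$, and the direction of $\exp_y^{-1}\gamma(s)$ tends to $\gamma'(0)$. If $\gamma$ returned to $y$, then $\alpha$ would tend to $\pi$ just before the first return, and item i would give $\tau(\gamma)\ge\pi$. So item i applies on $[s,\ell]$, and we let $s\downarrow0$.
\end{proof}

\begin{lemma}\label{l:flow}
Let $Z$ be a closed subset of a complete Riemannian manifold, let $h:Z\to[0,\infty)$ be continuous, and let $X$ be a bounded smooth vector field near $\{h>0\}$. Suppose that, as long as $h>0$, its forward integral curves stay in $Z$ and $h$ decreases along them at rate at least $c>0$. Then the integral curve from $z$ reaches $\{h=0\}$ by time $h(z)/c$, and the flow stopped on $\{h=0\}$ is continuous on $Z\times[0,\infty)$.
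\end{lemma}

\begin{proof}
An integral curve on a bounded time interval has a limit in $Z$, and it can be continued if $h>0$ there. This proves the first claim. Before the stopping time, the flow depends continuously on the initial point. Once $h\le\delta$, the rest of the trajectory has length at most $\delta\sup\|X\|/c$. Together these facts give continuity.
\end{proof}

\subsection{Convexity}

We call $A\subset M$ \emph{$\theta$-convex} if any two distinct points of $A$ are joined by a curve $\gamma$ in $A$ with $\tau(\gamma)\le\theta$. Thus $0$-convex means convex.

\begin{lemma}\label{l:angle}
Let $A$ be $\theta$-convex, let $r:=d(x,A)>0$, and let $y,z\in A$.
\begin{itemize}
\item[i)] If $y$ and $z$ are local minimizers of $d(x,\cdot)$ on $A$, then $\angle_x(y,z)\le\theta$.
\item[ii)] If $0<\eta<1$ and $d(x,y),d(x,z)\le(1+\eta^2)r$, then $\angle_x(y,z)\le\theta+6\eta$.
\end{itemize}
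\end{lemma}

\begin{proof}
We may assume $y\ne z$. Join $y$ to $z$ by $\gamma:[0,\ell]\to A$ with $\tau(\gamma)\le\theta$. In item i we have $\alpha(0)\le\pi/2\le\alpha(\ell)$, and Lemma~\ref{l:turn} applies.

In item ii, let $s_0$ minimize $\rho(\gamma(s))+\eta s$ and let $s_1$ minimize $\rho(\gamma(s))+\eta(\ell-s)$. Then $s_0\le\eta r$ and $\ell-s_1\le\eta r$. So each of the arcs over $[0,s_0]$ and $[s_1,\ell]$ contributes at most $\eta$ to the integral in Lemma~\ref{l:turn}. If $s_0\ge s_1$, we are done. Otherwise $\cos\alpha(s_0+)\ge-\eta$ and $\cos\alpha(s_1-)\le\eta$, and the arc over $[s_0,s_1]$ contributes at most $\theta+2\arcsin\eta\le\theta+4\eta$.
\end{proof}

The next estimate is the one behind Jung's theorem. If the unit vectors $v_0,\dots,v_k$ have pairwise angles at most $\varphi$, then every convex combination satisfies
\begin{equation}\label{jung}
\Bigl\|\sum_i\lambda_iv_i\Bigr\|^2\ge\cos\varphi+(1-\cos\varphi)\sum_i\lambda_i^2\ge\frac{1+k\cos\varphi}{k+1}.
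\end{equation}
We call a set of unit vectors $\{v_0,\dots,v_n\}\subset\R^n$ \emph{regular} if $\langle v_i,v_j\rangle=-1/n$ for $i\ne j$. In that case $\sum_iv_i=0$, and the convex hull is the regular simplex $\{v:\langle v,v_i\rangle\ge-1/n\text{ for all }i\}$.

\begin{lemma}\label{l:gap}
Let $S\subset\R^n$ be a nonempty compact set of unit vectors with pairwise angles at most $\theta_n$. If the convex hull of $S$ contains $0$, then $S$ is regular. Otherwise some unit vector $w$ satisfies $\langle w,v\rangle\ge1/n$ for all $v\in S$.
\end{lemma}

\begin{proof}
Let $u$ be the point of the convex hull nearest to $0$. If $u\ne0$, then $u$ lies in a supporting hyperplane. By Carath\'eodory's theorem it is a convex combination of $n$ elements of $S$, and \eqref{jung} gives $\|u\|\ge1/n$. Take $w=u/\|u\|$.

If $u=0$, it is a convex combination of $n+1$ elements of $S$, and equality holds throughout \eqref{jung}. So the weights are equal and these elements form a regular set. All of $S$ lies in the simplex that they span, whose only unit vectors are its vertices.
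\end{proof}

\subsection{Set-valued mappings}

A set-valued mapping $T$ is \emph{upper semicontinuous} if $\{x:T(x)\subset V\}$ is open for every open set $V$. It is \emph{lower semicontinuous} if this set is closed for every closed set $V$, and \emph{continuous} if it has both properties. A space is \emph{weakly contractible} if it is nonempty and every map of a sphere into it is null-homotopic.

\begin{lemma}\label{l:weiss}
Let $B$ be a closed topological $n$-ball, $Z$ a metric space, and $T:B\to2^Z$ a mapping with open graph and weakly contractible values. Then every continuous selection of $T$ over $\partial B$ extends to one over $B$.
\end{lemma}

\begin{proof}
The projection of the graph onto $B$ is a Serre microfibration: a homotopy of a disc lifts for a short time, by keeping the $Z$-coordinate fixed. By \cite[Lemma 2.2]{W}, a Serre microfibration with weakly contractible fibres is a Serre fibration. A Serre fibration with such fibres has the lifting property for the pair $(B,\partial B)$.
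\end{proof}

\section{Generalized vector equilibrium problem}\label{sec3}

Let $\Omega\subset M$ be nonempty, closed and convex, and let $\Y$ be a topological vector space. For $x\in\Omega$, let $C(x)\subset\Y$ be a closed convex cone with nonempty interior. We assume that
\begin{equation}\label{cone}
\{(x,v):v\in\inte C(x)\}\ \text{ is open in }\Omega\times\Y .
\end{equation}
This holds for constant cones; Remark~\ref{r:cone} explains why some such condition is needed. Let $F:\Omega\times\Omega\to2^{\Y}$ have nonempty compact values. The solution set of the GVEP is
\[
S^*:=\{x\in\Omega: F(x,y)\not\subset-\inte C(x)\ \text{ for all }y\in\Omega\}.
\]
We keep three hypotheses of \cite{BBF} and weaken the remaining one, {\bf h3}.
\begin{itemize}
\item[{\bf h1}.] $F(x,x)\not\subset-\inte C(x)$ for all $x\in\Omega$.
\item[{\bf h2}.] $F(\cdot,y)$ is upper semicontinuous for all $y\in\Omega$.
\item[{\bf h3}$_\theta$.] For all $x,y,z\in\Omega$ with $y\neq z$, there is a curve $\gamma$ in $\Omega$ from $y$ to $z$ with $\tau(\gamma)\le\theta$ such that, for each $s$,
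\[
F(x,\gamma(s))\subset F(x,y)-C(x)\quad\text{or}\quad F(x,\gamma(s))\subset F(x,z)-C(x).
\]
\item[{\bf h4}.] For some compact $D\subset\Omega$ and some $y_0\in\Omega$, we have $F(x,y_0)\subset-\inte C(x)$ whenever $x\in\Omega\setminus D$.
\end{itemize}

\begin{theorem}\label{th:yes}
In this setting, assume {\bf h1}, {\bf h2}, {\bf h3}$_\theta$ and {\bf h4}. Then $S^*$ is nonempty and compact in each of the following cases:
\begin{itemize}
\item[a)] $\theta<\theta_n$, and each $F(x,\cdot)$ is lower semicontinuous;
\item[b)] $\theta=\theta_n$, $F$ is continuous, and no nonempty open subset of $M$ is flat;
\item[c)] $\theta<\pi$, $\Y=\R^m$, $F$ is single-valued and continuous, and each $F(x,\cdot)$ extends to a $C^1$ map near $\Omega$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:no}
Let $M$ be any Hadamard manifold of dimension $n\ge2$. Take $\Omega=M$, $\Y=\R$ and $C(x)=\R_+$. In each of the following cases there is a compact-valued $F$ of the stated kind that satisfies {\bf h1}, {\bf h2}, {\bf h3}$_\theta$ and {\bf h4} and has $S^*=\varnothing$:
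\begin{itemize}
\item[a)] $\theta>0$, with $F$ upper semicontinuous on $M\times M$;
\item[b)] $\theta>\theta_n$, or $\theta=\theta_n$ and $M$ has a nonempty flat open subset, with $F$ single-valued and Lipschitz;
\item[c)] $\theta>\pi$, with $F$ single-valued and $C^\infty$.
\end{itemize}
\end{theorem}

We prepare the proof of Theorem~\ref{th:yes} with three lemmas, one for each case. The first follows Michael's iteration scheme for paraconvex sets \cite{Mi}.

\begin{lemma}\label{l:sel}
Let $X$ be a compact metric space of covering dimension at most $k$, where $k\ge1$, and let $\theta<\theta_k$. If $Q:X\to2^M$ is lower semicontinuous with nonempty $\theta$-convex values, then there is a continuous $g:X\to M$ with $g(x)\in\overline{Q(x)}$ for all $x$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $\varphi:=\theta+6\eta<\theta_k$. Define $c\in(0,1]$ by $c^2=(1+k\cos\varphi)/(k+1)$. Choose $\sigma\in(0,1/4)$ with $1+2\sigma\le(1+\eta^2)(1-\sigma)$. Finally choose $0<\varepsilon<\min\{\sigma,c/4\}$ with
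\[
q:=\sqrt{1-c^2\sigma^2/4}+\varepsilon<1 .
\]
Note that $1-\sigma<q$. Suppose that $g$ is continuous and $d(g(x),Q(x))<r$ on $X$. We construct a continuous $\tilde g$ such that
\begin{equation}\label{step}
d(\tilde g(x),g(x))\le\sigma r,\qquad d(\tilde g(x),Q(x))<qr\qquad(x\in X).
\end{equation}

The open sets $\{x:d(g(x),y)<r,\ d(y,Q(x))<\varepsilon r\}$, for $y\in M$, cover $X$. Take a finite partition of unity $(\phi_i)$ subordinate to this cover, with corresponding points $y_i$, such that at most $k+1$ of the $\phi_i$ are nonzero at any point. Let $\tilde g(x)$ minimize
\[
p\mapsto\sum_i\phi_i(x)\,d(p,y_i)^2+\sigma^{-2}d(p,g(x))^2 .
\]
Fix $x$, and put $p=\tilde g(x)$ and $V=\sum_i\phi_i(x)\exp_p^{-1}y_i$. The first-order condition gives $d(p,g(x))=\sigma^2\|V\|$. The minimum is less than $r^2$, by comparison with the value at $g(x)$. This proves the first inequality in \eqref{step}, and also
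\begin{equation}\label{drop}
\sum_i\phi_i(x)\,d(p,y_i)^2<r^2-\sigma^2\|V\|^2 .
\end{equation}

If $d(p,Q(x))<(1-\sigma)r$, the second inequality in \eqref{step} holds. Assume the contrary. For each $i$ with $\phi_i(x)>0$, choose $z_i\in Q(x)$ with $d(y_i,z_i)<\varepsilon r$. Then
\[
d(p,z_i)\le(1+2\sigma)r\le(1+\eta^2)\,d(p,Q(x)).
\]
By Lemma~\ref{l:angle}, the vectors $\exp_p^{-1}z_i$ have pairwise angles at most $\varphi$. Their lengths are at least $(1-\sigma)r$. Hence \eqref{jung} and the Lipschitz property of $\exp_p^{-1}$ give
\[
\|V\|\ge c(1-\sigma)r-\varepsilon r\ge cr/2 .
\]
By \eqref{drop}, one of the points $z_i$ satisfies $d(p,z_i)<qr$. This proves \eqref{step}.

Start with a constant map $g$. The function $d(g(x),Q(x))$ is upper semicontinuous on $X$, so it is bounded. Iterating \eqref{step} gives a uniformly Cauchy sequence, whose limit is the required map.
\end{proof}

The second lemma treats the critical angle. Its last step is the usual deformation along a distance function without critical points \cite{GS}.

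\begin{lemma}\label{l:rigid}
Let $A\subset M$ be nonempty, closed and $\theta$-convex. Suppose that $\theta<\theta_n$, or that $\theta=\theta_n$ and no nonempty open subset of $M$ is flat. Then $A$ is a retract of $M$, and hence is contractible.
\end{lemma}

\begin{proof}
For $x\notin A$, let $S(x)\subset T_xM$ be the compact set of unit vectors pointing to nearest points of $A$. Their pairwise angles are at most $\theta$, by Lemma~\ref{l:angle}. We claim that $S(x)$ is not regular. This is clear if $\theta<\theta_n$.

Suppose that $\theta=\theta_n$ and that $S(x)=\{v_0,\dots,v_n\}$ is regular, with nearest points $y_0,\dots,y_n$. Let $A_i$ be the intersection of $A$ with a closed ball centred at $y_i$ that contains no other $y_j$. Put $d_i=d(\cdot,A_i)$. The only point of $A_i$ nearest to $x$ is $y_i$. Therefore, for $x'$ close to $x$, every point of $A_i$ nearest to $x'$ is close to $y_i$, and so is a local minimizer of $d(x',\cdot)$ on $A$.

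Choose one such point for each $i$, and let $v_i'\in T_{x'}M$ be its unit direction. These vectors have pairwise angles at most $\theta_n$, by Lemma~\ref{l:angle}. They are close to the $v_i$, so their convex hull contains $0$. By Lemma~\ref{l:gap} they form a regular set. In particular $\sum_iv_i'=0$ for every choice, which forces each nearest point to be unique.

It follows that $d_i$ is $C^1$ near $x$, with gradient $-v_i'$. The Gram matrix of $\grad d_1,\dots,\grad d_n$ is constant and nonsingular. Thus $(d_1,\dots,d_n)$ is a $C^1$ chart near $x$ in which the metric has constant coefficients. This chart is a local isometry to a Euclidean space, and it is smooth by the Myers--Steenrod theorem. So $M$ is flat near $x$, contrary to the assumption. The claim is proved.

By Lemma~\ref{l:gap}, at each $x\notin A$ some unit vector has inner product at least $1/n$ with every element of $S(x)$. The mapping $S$ is upper semicontinuous. Hence a partition of unity gives a smooth field $X$ on $M\setminus A$ with $\|X\|\le1$ and $\langle X(x),v\rangle>1/(2n)$ for all $v\in S(x)$. Along its flow, $d(\cdot,A)$ decreases at rate at least $1/(2n)$. By Lemma~\ref{l:flow}, following the stopped flow from $x$ for time $2n\,d(x,A)$ defines a retraction onto $A$.
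\end{proof}

For the third lemma we move both ends of a curve at once.

\begin{lemma}\label{l:smooth}
Let $\Psi$ be a $C^1$ map from a neighbourhood of $\Omega$ to $\R^m$, let $\Lambda\subset\R^m$ be nonempty and compact, and put $f=\max_{\lambda\in\Lambda}\langle\lambda,\Psi\rangle$. Suppose that $\theta<\pi$ and that all the sets $\{y\in\Omega:f(y)\le t\}$ are $\theta$-convex. Then every nonempty compact subset $K$ of $P:=\{y\in\Omega:f(y)<0\}$ can be contracted to a point within $P$.
\end{lemma}

\begin{proof}
Put $c=(1+\cos\theta)/2$ and $T=(\operatorname{diam}K)/c$. Choose $\kappa>0$ with $\max_Kf+\kappa T<0$. The function $G(y,z)=\max\{f(y),f(z)\}$ is the maximum of the compact family of $C^1$ functions $\langle\lambda,\Psi(y)\rangle$ and $\langle\lambda,\Psi(z)\rangle$. Its directional derivative $G'(X)$ is the largest derivative along $X$ of a function attaining this maximum. So $G'$ is sublinear on each tangent space and upper semicontinuous on the tangent bundle. Write $d'(X)$ for the derivative of $d$ off the diagonal $\Delta$ of $M\times M$.

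Let $y\ne z$ be points of $\Omega$. Join them by a curve $\gamma:[0,\ell]\to\Omega$ with $\tau(\gamma)\le\theta$ and $f\circ\gamma\le G(y,z)$. The vector $X_0=(\gamma'(0),-\gamma'(\ell))$ then satisfies $G'(X_0)\le0$. If $\beta_0,\beta_1$ are the two angles in item ii of Lemma~\ref{l:turn}, then
\[
d'(X_0)=-\cos\beta_0-\cos\beta_1\le-1-\cos(\beta_0+\beta_1)\le-2c .
\]
Let $U_p$ be the unit field on $M\setminus\{p\}$ pointing to $p$. For small $s>0$, the field $X=(U_{\gamma(s)},U_{\gamma(\ell-s)})$ is close to $X_0$ at $(y,z)$. Hence, on a neighbourhood of $(y,z)$ in $M\times M$,
\begin{equation}\label{pair}
d'(X)<-c,\qquad G'(X)<\kappa .
\end{equation}
A partition of unity combines these fields into a bounded smooth field $X$ near $(\Omega\times\Omega)\setminus\Delta$ that still satisfies \eqref{pair}. Each component of $X$ is a convex combination of vectors pointing to points of $\Omega$. The convex function $d(\cdot,\Omega)$ has nonpositive derivative in such a direction, so the flow preserves $\Omega\times\Omega$.

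Apply Lemma~\ref{l:flow} with $h=d$. By time $T$, the stopped flow carries $K\times K$ into $\Delta$. It stays in $P\times P$ by the choice of $\kappa$. Thus the two projections $K\times K\to P$ are homotopic. Restricting them to $K\times\{z_0\}$, with $z_0\in K$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:yes}]
By \eqref{cone} and a partition of unity, there is a continuous $e:\Omega\to\Y$ with $e(x)\in\inte C(x)$. For $\varepsilon\ge0$ define
\begin{align*}
P_\varepsilon(x)&:=\{y\in\Omega:F(x,y)+\varepsilon e(x)\subset-\inte C(x)\},\\
A_\varepsilon(x)&:=\{y\in\Omega:F(x,y)+\varepsilon e(x)\subset-C(x)\}.
\end{align*}
These sets are $\theta$-convex by {\bf h3}$_\theta$, and they grow as $\varepsilon$ decreases. For $\varepsilon>0$ we have $P_\varepsilon(x)\subset A_\varepsilon(x)\subset P_0(x)$. Since $F$ has compact values, $P_0(x)=\bigcup_{\varepsilon>0}P_\varepsilon(x)$.

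By {\bf h2}, \eqref{cone} and the tube lemma, each set $\{x:y\in P_\varepsilon(x)\}$ is open in $\Omega$. If $F$ is continuous, the same argument shows that $P_\varepsilon$ has open graph. In all three cases $F(x,\cdot)$ is lower semicontinuous, so $A_\varepsilon(x)$ is closed. The set $S^*=\{x:P_0(x)=\varnothing\}$ is closed and contained in $D$, so it is compact.

Assume that $S^*=\varnothing$. Let $B\subset M$ be a closed ball whose interior contains $D$ and $y_0$. It suffices to find a continuous $g:B\to\Omega$ with
\begin{equation}\label{goal}
g=y_0\ \text{ on }\partial B,\qquad g(x)\in P_0(x)\ \text{ for }x\in B\cap\Omega .
\end{equation}
Indeed, extend $g$ by $y_0$ outside $B$. This gives a continuous self-map of $M\cong\R^n$ with compact image, which has a fixed point $x$ by Brouwer's theorem. Then $x\in B\cap\Omega$ and $x\in P_0(x)$, contradicting {\bf h1}.

\emph{Case a.} By compactness, there is $\varepsilon>0$ such that $P_\varepsilon(x)\ne\varnothing$ on $B\cap\Omega$ and $y_0\in P_\varepsilon(x)$ on $\partial B\cap\Omega$. Define $Q(x)=\{y_0\}$ on $\partial B$. In the interior of $B$, define $Q(x)=P_\varepsilon(x)$ if $x\in\Omega$, and $Q(x)=\Omega$ otherwise. Each $y\in Q(x)$ belongs to $Q(x')$ for all $x'$ near $x$, so $Q$ is lower semicontinuous. Lemma~\ref{l:sel} with $k=n$ gives \eqref{goal}, because $\overline{P_\varepsilon(x)}\subset A_\varepsilon(x)\subset P_0(x)$.

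\emph{Cases b and c.} We first show that each $P_0(x)$ is weakly contractible. In case b, the sets $P_\varepsilon(x)$ are open in $\Omega$. So every compact subset of $P_0(x)$ lies in some $A_\varepsilon(x)$ with $\varepsilon>0$, and Lemma~\ref{l:rigid} applies.

In case c, {\bf h1} gives $C(x)\ne\R^m$. Hence
\[
\Lambda=\{\lambda\in\R^m:\langle\lambda,e(x)\rangle=1,\ \langle\lambda,v\rangle\ge0\text{ for all }v\in C(x)\}
\]
is nonempty and compact. The function $f=\max_{\lambda\in\Lambda}\langle\lambda,F(x,\cdot)\rangle$ is negative on $\Omega$ exactly at the points of $P_0(x)$. Its sublevel sets in $\Omega$ are $\theta$-convex by {\bf h3}$_\theta$. So Lemma~\ref{l:smooth} applies.

Now put $T(x)=P_0(x)$ on $B\cap\Omega$ and $T(x)=\Omega$ on $B\setminus\Omega$. This mapping has open graph in $B\times\Omega$ and weakly contractible values. By {\bf h4}, the constant $y_0$ is a selection over $\partial B$. Lemma~\ref{l:weiss} gives \eqref{goal}.
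\end{proof}

We turn to the counterexamples. Fix a regular set $\{v_0,\dots,v_n\}\subset\R^n$ and put $N(\zeta)=\max_i\langle v_i,\zeta\rangle$. This function is positive away from $0$, and $\{N\le1\}$ is a regular simplex.

\begin{lemma}\label{l:simplex}
For any real numbers $b,c_0,\dots,c_n$, let $K_i=\{\zeta:N(\zeta)\le b,\ \langle v_i,\zeta\rangle\ge c_i\}$. Any two distinct points of $\bigcup_iK_i$ are joined within this union by at most two segments, with total curvature at most $\theta_n$.
\end{lemma}

\begin{proof}
The sets $K_i$ are convex, so we may assume $y\in K_i\setminus K_j$ and $z\in K_j$. Then $\langle v_j,y\rangle<c_j\le b$. The vector $u=v_j+v_i/n$ satisfies
\[
\langle v_i,u\rangle=0,\qquad \langle v_j,u\rangle=\|u\|^2=1-n^{-2},\qquad \langle v_k,u\rangle<0\quad(k\ne i,j).
\]
Choose $s>0$ such that $w=y+su$ satisfies $\langle v_j,w\rangle=c_j$. Then $[y,w]\subset K_i$ and $[w,z]\subset K_j$. The angle between $u$ and $v_j$ is $\arcsin(1/n)=\theta_n-\pi/2$. Since $\langle v_j,z-w\rangle\ge0$, the path turns at $w$ by at most $\theta_n$.
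\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
\emph{Case a.} Put $F(x,x)=[-1,0]$, and $F(x,y)=\{-1\}$ for $y\ne x$. This mapping is upper semicontinuous, satisfies {\bf h1}, and satisfies {\bf h4} with $D=\{y_0\}$ for any $y_0$. Clearly $S^*=\varnothing$. If $x\in\{y,z\}$, the geodesic from $y$ to $z$ satisfies {\bf h3}$_\theta$. Otherwise the inclusions hold along any curve avoiding $x$. Since $n\ge2$, an arbitrarily $C^2$-small perturbation of the geodesic avoids $x$.

\emph{Reduction of cases b and c to $\R^n$.} For a real-valued $F$, hypothesis {\bf h3}$_\theta$ says that all the sets $\{F(x,\cdot)\le t\}$ are $\theta$-convex. Put $\theta^*=\theta_n$ in case b and $\theta^*=\pi$ in case c. We shall construct $f:\R^n\times\R^n\to(-\infty,0]$, Lipschitz in case b and smooth in case c, with the following properties.
\begin{itemize}
\item[1)] $f(\xi,\xi)=0$, and each $f(\xi,\cdot)$ takes a negative value.
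\item[2)] For some $\zeta_0$, the function $f(\cdot,\zeta_0)$ is negative outside a compact set.
\item[3)] The sets $\{f(\xi,\cdot)\le-t\}$, for $t>0$, lie in one fixed ball. In each of them, any two distinct points are joined by a curve of total curvature at most $\theta^*$, with at most three pieces and uniformly bounded length.
\end{itemize}
Given $f$, choose $o\in M$ and identify $T_oM$ with $\R^n$. Put
\[
\Phi(\xi)=\exp_o(\varepsilon\xi),\qquad F(x,y)=f(\Phi^{-1}x,\Phi^{-1}y).
\]
Then $F$ has the required regularity, satisfies {\bf h1}, {\bf h2} and {\bf h4}, and has $S^*=\varnothing$. Its sublevel sets at nonnegative levels equal $M$.

As $\varepsilon\to0$, the pull-back of the metric by $\Phi$, divided by $\varepsilon^2$, converges to the Euclidean metric in $C^1$ on the fixed ball. So the images of the curves in 3) have total curvature at most $\theta^*+o(1)$, uniformly. This gives {\bf h3}$_\theta$ when $\theta>\theta^*$ and $\varepsilon$ is small. If $o$ lies in a flat open set, the rescaled metric is exactly Euclidean on the ball for small $\varepsilon$, and $\theta=\theta^*$ is allowed.

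\emph{Case b.} Take
\[
f(\xi,\zeta)=\min\bigl\{0,\ \max\{N(\zeta)-1,\,-N(\zeta-\xi)\}\bigr\}.
\]
It is negative exactly when $N(\zeta)<1$ and $\zeta\ne\xi$. This gives 1), and 2) with $\zeta_0=0$. For $t>0$, the set $\{f(\xi,\cdot)\le-t\}$ is the union in Lemma~\ref{l:simplex} with $b=1-t$ and $c_i=\langle v_i,\xi\rangle+t$. This gives 3).

\emph{Case c.} Choose smooth functions $a,b,\chi,\psi:\R\to[0,1]$ as follows:
\begin{itemize}
\item $a$ vanishes exactly on $[1,5]$ and is constant near $0$;
\item $b$ is positive on $[1,5]$ and vanishes near $0$;
\item $\chi$ equals $1$ on $[2,4]$, vanishes outside $(1,5)$, and is monotone on $[1,2]$ and on $[4,5]$;
\item $\psi$ is nonincreasing, $\psi(0)=1$ and $\psi(1)=0$.
\end{itemize}
Take
\[
f(\xi,\zeta)=-a(\|\xi\|)\,\chi(\|\zeta\|)-b(\|\xi\|)\,\psi\Bigl(\bigl\|\zeta+3\xi/\|\xi\|\bigr\|^2\Bigr),
\]
where the last term is zero near $\xi=0$. Property 1) holds, and 2) holds for any $\zeta_0$ of norm $3$.

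The last term is nonzero only where $\chi(\|\zeta\|)=1$. So $\{f(\xi,\cdot)\le-t\}$ is a closed ball, a point or empty if $t>a(\|\xi\|)$. If $0<t\le a(\|\xi\|)$, it is a shell $\{r_1\le\|\zeta\|\le r_2\}$ with $1\le r_1<r_2\le5$. Join two points of the shell, in a plane through them and the origin, by a shortest path avoiding the open inner disc. This path is a segment, or an arc of angle at most $\pi$ with at most two tangent segments. It stays in the shell, which gives 3).
\end{proof}

The lemmas also have a consequence that does not involve equilibria.

\begin{corollary}\label{cor}
Let $2\le k\le n$. A nonempty closed $\theta$-convex subset of $M$ with $\theta<\theta_k$ is $(k-1)$-connected. The least $\theta$ for which $\R^n$ contains a $\theta$-convex topological $(k-1)$-sphere is $\arccos(-1/k)$, whatever the codimension.
\end{corollary}

\begin{proof}
Let $A$ be such a closed set, let $X$ be a closed ball of dimension at most $k$, and let $u:\partial X\to A$ be continuous. Put $Q(x)=\{u(x)\}$ on $\partial X$ and $Q(x)=A$ elsewhere. This mapping is lower semicontinuous, so Lemma~\ref{l:sel} extends $u$ to a map $X\to A$. This proves the first claim and the lower bound in the second. By Lemma~\ref{l:simplex} with $b=c_i=1$, the boundary of a regular simplex in $\R^k\subset\R^n$ is $\theta_k$-convex.
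\end{proof}

\begin{remark}\label{r:cone}
The arXiv version of \cite{BBF} places no continuity condition on $C$, but its proof uses that the sets $\{x:y\in P_0(x)\}$ are open. Some condition such as \eqref{cone} is needed even for $\theta=0$. Identify a geodesic segment $\Omega$ with $[0,1]$ and put $F(x,y)=\{y-x\}$. Let $C(x)=-\R_+$ for $x\le1/2$ and $C(x)=\R_+$ for $x>1/2$. Then {\bf h1}, {\bf h2}, {\bf h3}$_0$ and {\bf h4} hold. However, $y=1$ excludes every $x\le1/2$ from $S^*$, and $y=0$ excludes every $x>1/2$.
\end{remark}

\section{Final remarks}\label{sec4}

For continuous compact-valued bifunctions and cones satisfying \eqref{cone}, Theorems~\ref{th:yes} and~\ref{th:no} decide every value of $\theta$ on every Hadamard manifold of dimension at least two. The threshold depends only on the dimension, and the curvature matters only at the threshold itself. Two endpoint cases are not decided here. One is $\theta=\pi$ for $C^1$ bifunctions. The other is $\theta=\theta_n$, on manifolds without flat open subsets, when $F$ has only the separate semicontinuity of case a of Theorem~\ref{th:yes}.

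\end{document}
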